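# Relative-scale minimization without smoothing or restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nesterov's complexity bound for minimization in relative scale. The problem is to minimize $F(Ax)$ over an affine subspace that misses the origin. Here $A$ has full column rank, and $F$ is the support function of a closed convex set $Q$ lying between two origin-centered Euclidean balls with known radii of ratio $\alpha\le 1$. We replace the restarted smoothing scheme by one run of a simpler iteration with the same basic operations: a projection onto $Q$ and matrix-vector products. It reaches relative accuracy $\delta$ in $\lceil\frac1\alpha(1+\frac1\delta)\rceil$ steps, which is below the original bound $\frac{2e}{\alpha}(1+\frac1\delta)(1+\ln\frac1\alpha)$. The proof consists of one telescoping identity and the Cauchy–Schwarz inequality.

**Keywords:** Convex optimization, relative accuracy, complexity bounds, gradient methods, Peaceman–Rachford splitting.

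## 1 Introduction

**Motivation.** The main result of Nesterov's paper [7] is its Theorem 5. For the conic problem recalled in Section 2, it shows that a gradient-type scheme finds a solution of relative accuracy $\delta\in(0,1)$ in at most

$$\frac{2e}{\alpha}\left(1+\frac1\delta\right)\left(1+\ln\frac1\alpha\right) \tag{1.1}$$

steps. For a class of linear programs with $m$ bounded variables, this gives $e\sqrt m\,(2+\ln m)(1+\frac1\delta)$.

The proof in [7] has four layers:

1. The solution is localized in a ball.
2. The objective is smoothed.
3. The smooth function is minimized by a fast gradient method, whose analysis is taken from [8].
4. The process is restarted, since the right radius and smoothing parameter depend on the unknown optimal value.

Richtárik [12] modified these schemes, improving the complexity by bisection and proposing variants that avoid restarting. His fastest method already has relative error $O(1/k)$ after $k$ iterations. Nesterov and Rodomanov [10] obtain relative accuracy in a single run under a different oracle, with complexity of order $1/\delta^2$.

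In this note we show that all four layers can be dropped. We let the right-hand side of the constraints vary along a ray and reward its length by a logarithm. The solution of the resulting problem has a norm bound known in advance, so a splitting method with a fixed step suffices. Homogeneity then reduces the analysis of this method to a few lines.

What we prove is the complexity statement of [7, Theorem 5], under the same assumptions, with no greater cost per step and with a smaller bound. The scheme that attains it is different, and we make no claim about the iterates of the original one. It has a single stage, so no bound on the number of restarts is needed.

The ingredients have a history. The iteration is Peaceman–Rachford splitting [11, 6], and $O(1/k)$ bounds in absolute scale for its averaged iterates are known [1]. Logarithms were used to obtain relative accuracy in the barrier subgradient method [9], and logarithmic proximal steps appear inside a splitting method in [5]. Passing between a problem on a cone and one on an affine slice is used in [2]. Multiplying a primal and a dual estimate is characteristic of gauge duality [3, 4]. Our contribution is their combination and the direct argument of Section 3, which we have not found in the literature. That argument uses no result from the cited papers.

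**Contents.** Section 2 states the problem and describes an explicit auxiliary step. Section 3 contains the method and the theorem. In Section 4 we specialize the bound to the examples of [7].

**Notation.** We write $\|\cdot\|$ for the standard Euclidean norm and $B(r)$ for the ball of radius $r$ around the origin. The projection $u=\pi_Q(z)$ of $z$ onto a closed convex set $Q$ is characterized by

$$u\in Q,\qquad \langle z-u,\,u'-u\rangle\le 0\quad\text{for all } u'\in Q. \tag{1.2}$$

A feasible point $\bar x$ has *relative accuracy* $\delta$ if $f(\bar x)\le(1+\delta)f^*$, where $f^*$ is the optimal value. All sums over $k$ run from $0$ to $N-1$.

## 2 Conic minimization problem

We work with the model of [7, Section 4]. Let $Q\subset R^m$ be closed and convex, and let $0<\gamma_0\le\gamma_1$ be known numbers with

$$B(\gamma_0)\subseteq Q\subseteq B(\gamma_1).$$

The set $Q$ need not be symmetric. Put

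$$F(v)=\max_{u\in Q}\langle u,v\rangle,\qquad \alpha=\frac{\gamma_0}{\gamma_1},\qquad \beta=\gamma_0\gamma_1 .$$

The function $F$ is subadditive and positively homogeneous, and

$$\gamma_0\|v\|\le F(v)\le\gamma_1\|v\|,\qquad v\in R^m. \tag{2.1}$$

Let $A$ be an $m\times n$ matrix of full column rank, let $C$ be a $p\times n$ matrix of full row rank, and let $b\in R^p$ be nonzero. The problem is

$$f^*=\min_{x\in\mathcal L}f(x),\qquad f(x)=F(Ax),\qquad \mathcal L=\{x\in R^n:\ Cx=b\}. \tag{2.2}$$

By (2.1), a minimizer $x^*$ exists and $f^*>0$.

For $q\in R^m$, consider the solutions of two least-squares problems:

$$x_0=\arg\min_{x\in\mathcal L}\|Ax\|,\qquad h(q)=\arg\min_{Ch=0}\|Ah-q\|.$$

Since $Ax_0\neq0$ and $\beta>0$, the quadratic equation

$$\|Ax_0\|^2\,\tau^2-\langle q,Ax_0\rangle\,\tau=\beta \tag{2.3}$$

has exactly one positive root, which we denote by $\tau(q)$. Define

$$y(q)=\tau(q)\,x_0+h(q).$$

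**Lemma 1** *For any $q\in R^m$, the pair $y=y(q)$, $\tau=\tau(q)$ satisfies $y/\tau\in\mathcal L$ and*

$$\langle Ay-q,\,Ax\rangle=\frac{\beta}{\tau}\qquad\text{for all }x\in\mathcal L. \tag{2.4}$$

**Proof:**
Clearly $Cy=\tau b$. By the least-squares optimality conditions, $Ax_0$ and $Ah(q)-q$ are orthogonal to $A(\ker C)$, and hence so is $Ay-q$. The left-hand side of (2.4) is therefore constant on $\mathcal L$. At $x=x_0$ it equals $\tau\|Ax_0\|^2-\langle q,Ax_0\rangle$, which is $\beta/\tau$ by (2.3). □

## 3 Splitting scheme

Consider the following method.

> **Method $P_N$**
>
> Set $s_0=0\in R^m$.
>
> **for** $k:=0$ **to** $N-1$ **do**
>
> $$\begin{aligned} u_k&:=\pi_Q(2s_k), & v_k&:=2s_k-u_k,\\ y_k&:=y(v_k-u_k), & \tau_k&:=\tau(v_k-u_k),\\ s_{k+1}&:=s_k+Ay_k-v_k. \end{aligned} \tag{3.1}$$
>
> **Output:** $\bar x:=\sum_k y_k\,\big/\sum_k\tau_k$.

**Theorem 1**

*1. For any $N\ge1$, the output of method (3.1) applied to problem (2.2) belongs to $\mathcal L$ and satisfies*

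$$f(\bar x)\le\left(1+\frac1{2\alpha N}\right)^2f^*. \tag{3.2}$$

*2. For $\delta\in(0,1)$ and $N=\lceil\frac1\alpha(1+\frac1\delta)\rceil$, we have $f(\bar x)\le(1+\delta)f^*$. This number of steps is smaller than (1.1).*

**Proof:**
By Lemma 1, $\bar x$ is a convex combination of the points $y_k/\tau_k\in\mathcal L$, so it is feasible.

Let $g_k=Ay_k-v_k+u_k$. Applying (1.2) with $z=2s_k$, and (2.4) with $x=y_k/\tau_k$, we get

$$\langle u_k,v_k\rangle=F(v_k),\qquad \langle g_k,Ay_k\rangle=\beta .$$

Further, $s_{k+1}-s_k=Ay_k-v_k=g_k-u_k$ and $s_{k+1}+s_k=Ay_k+u_k$. Therefore

$$\|s_{k+1}\|^2-\|s_k\|^2=\langle g_k-u_k,\,Ay_k+u_k\rangle=\langle g_k,Ay_k\rangle-\langle u_k,v_k\rangle=\beta-F(v_k).$$

Put $r=\|s_N\|$ and $a=N\beta+\gamma_1r$. Summing over $k$ gives

$$\sum_kAy_k=s_N+\sum_kv_k,\qquad \sum_kg_k=s_N+\sum_ku_k,\qquad \sum_kF(v_k)=N\beta-r^2. \tag{3.3}$$

The first and third equalities, together with subadditivity and (2.1), yield

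$$f(\bar x)\sum_k\tau_k=F\Big(s_N+\sum_kv_k\Big)\le\gamma_1r+N\beta-r^2=a-r^2. \tag{3.4}$$

Since $u_k\in Q$ and $\|Ax^*\|\le f^*/\gamma_0$, the second equality and (2.4) yield

$$\beta^2\sum_k\frac1{\tau_k}=\beta\,\Big\langle s_N+\sum_ku_k,\ Ax^*\Big\rangle\le\beta\Big(\frac r{\gamma_0}+N\Big)f^*=af^*. \tag{3.5}$$

Both left-hand sides are positive, so we may multiply (3.4) by (3.5). By the Cauchy–Schwarz inequality, $\sum_k\tau_k\cdot\sum_k\tau_k^{-1}\ge N^2$. Hence

$$N^2\beta^2f(\bar x)\le a(a-r^2)f^*\le\left(a-\tfrac12r^2\right)^2f^*\le\left(N\beta+\tfrac12\gamma_1^2\right)^2f^*.$$

The last step uses $a-\frac12r^2>0$, which follows from (3.4), and $\gamma_1r-\frac12r^2\le\frac12\gamma_1^2$. Since $\gamma_1^2/\beta=1/\alpha$, this is (3.2).

For the second item, note that $\epsilon=\frac1{\alpha N}\le\frac\delta{1+\delta}$. Thus $(1+\frac\epsilon2)^2\le\frac1{1-\epsilon}\le1+\delta$. Finally, $N\le\frac2\alpha(1+\frac1\delta)$, which is less than (1.1). □

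Let us add three comments. The proof above does not depend on them.

**Cost of a step.** With $G=A^TA$ and $K=G^{-1}C^T(CG^{-1}C^T)^{-1}$, we have

$$x_0=Kb,\qquad h(q)=(I_n-KC)\,G^{-1}A^Tq .$$

As in [7], the matrix $G$ is formed and inverted once. The rest of the matrix preprocessing takes $O(n^3)$ operations. A step then needs one projection onto $Q$, one product with each of $A$, $A^T$ and a fixed $n\times n$ matrix, one square root, and $O(m)$ further operations.

The projection is the oracle of [7]. Indeed, the gradient of the smoothed objective used there is $A^T\pi_Q(Ax/\mu)$, where $\mu$ is the smoothing parameter. Thus (3.1) is a gradient-type scheme in the same sense, and its steps are no more expensive.

**Origin of the method.** The pair $(y(q),\tau(q))$ minimizes $\frac12\|Ay-q\|^2-\beta\ln\tau$ subject to $Cy=\tau b$, $\tau>0$. Consequently, (3.1) is Peaceman–Rachford splitting, in the variable $2s_k$, for the problem

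$$\min_{y,\ \tau>0}\{F(Ay)-\beta\ln\tau:\ Cy=\tau b\}.$$

On the ray through $(x,1)$ with $x\in\mathcal L$, the minimum of this objective is $\beta\ln f(x)$ plus a constant. Absolute error in this problem therefore controls relative error in (2.2). At a solution we have $F(Ay)=\beta$, so $\|Ay\|\le\gamma_1$ whatever the value of $f^*$. This is why the method needs no estimate of $f^*$.

**Dual certificate.** Since $s_N\in\frac r{\gamma_0}Q$ and $Q$ is convex, the point

$$\bar u=\frac{s_N+\sum_ku_k}{r/\gamma_0+N}$$

belongs to $Q$. By (3.3) and (2.4), the function $\langle\bar u,Ax\rangle$ takes a constant value $\ell$ on $\mathcal L$, and so $\ell\le f^*$. Relation (3.5) holds as an equality with $\ell$ in place of $f^*$. The remaining lines of the proof then give

$$\ell\le f^*\le f(\bar x)\le\left(1+\frac1{2\alpha N}\right)^2\ell. \tag{3.6}$$

## 4 Application examples

### 4.1 Linear programming

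Let $\hat A$ be an $m\times(n-1)$ matrix and $c\in R^m$ a vector such that $A=(\hat A,c)$ has rank $n$. The linear program of [7, Section 5.1] is

$$\max_{u\in R^m}\{\langle c,u\rangle:\ \hat A^Tu=0,\ |u^{(i)}|\le1,\ i=1,\dots,m\}. \tag{4.1}$$

Take $Q=[-1,1]^m$ and $\mathcal L=\{(\xi,1):\ \xi\in R^{n-1}\}$. Then $f(\xi,1)$ is the $\ell_1$-norm of $\hat A\xi+c$, and we can use $\gamma_0=1$, $\gamma_1=\sqrt m$. Run (3.1) for

$$N=\left\lceil\sqrt m\left(1+\tfrac1\delta\right)\right\rceil<e\sqrt m\,(2+\ln m)\left(1+\tfrac1\delta\right)$$

steps. Since $\langle\bar u,\hat A\xi+c\rangle=\ell$ for all $\xi$, the point $\bar u$ is feasible in (4.1) and $\langle c,\bar u\rangle=\ell$. On the other hand, every feasible $u$ satisfies $\langle c,u\rangle=\langle u,A\bar x\rangle\le f(\bar x)$, and $f(\bar x)\le(1+\delta)\ell$ by (3.6).

Thus $\bar u$ solves (4.1) to within the factor $1+\delta$, and $\bar x$ does the same for the dual $\ell_1$-problem. For dense data, the total cost is $O\left(n^2m+\frac1\delta\,nm^{1.5}\right)$ operations.

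### 4.2 Spectral radius and truss topology design

The other two examples of [7] are also instances of (2.2). In both we keep the assumption that the linear map is injective.

For the spectral radius of a linear family of symmetric $d\times d$ matrices, $Q$ is the set of symmetric matrices whose eigenvalues satisfy $\sum_i|\lambda_i|\le1$. In the Frobenius norm, $\gamma_0=1/\sqrt d$ and $\gamma_1=1$. Hence $\lceil\sqrt d\,(1+\frac1\delta)\rceil$ steps give relative accuracy $\delta$.

The truss problem is reduced in [7] to minimizing $\max_{1\le i\le m}|\langle a_i,x\rangle|$ under one linear equation. Here $Q$ is the unit $\ell_1$-ball, $\gamma_0=1/\sqrt m$ and $\gamma_1=1$. For this reduced problem, $\lceil\sqrt m\,(1+\frac1\delta)\rceil$ steps suffice.

## References

[1] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.

[2] R.-A. Dragomir, Yu. Nesterov. Convex quartic problems: homogenized gradient method and preconditioning. arXiv:2306.17683, 2023.

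[3] R.M. Freund. Dual gauge programs, with applications to quadratic programming and the minimum-norm problem. *Mathematical Programming*, 38 (1987), 47–67.

[4] M.P. Friedlander, I. Macêdo, T.K. Pong. Gauge optimization and duality. arXiv:1310.2639, 2013.

[5] T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optimization Methods and Software*, 36 (2021), 389–424.

[6] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numerical Analysis*, 16 (1979), 964–979.

[7] Yu. Nesterov. Unconstrained convex minimization in relative scale. CORE Discussion Paper, November 2003. (Section and theorem numbers refer to this version.) Journal version: *Mathematics of Operations Research*, 34 (2009), 180–193.

[8] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103 (2005), 127–152.

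[9] Yu. Nesterov. Barrier subgradient method. *Mathematical Programming*, 127 (2011), 31–56.

[10] Yu. Nesterov, A. Rodomanov. Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352, 2023.

[11] D.W. Peaceman, H.H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. Society for Industrial and Applied Mathematics*, 3 (1955), 28–41.

[12] P. Richtárik. Improved algorithms for convex minimization in relative scale. *SIAM J. Optimization*, 21 (2011), 1141–1167.
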